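# Pure Differentially Private Distributed Optimization with Near-optimal Accuracy at the Accelerated Communication Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all messages of a distributed optimization algorithm must be $\epsilon$-differentially private, every iteration spends privacy budget. A large condition number $\kappa$ therefore appears to cost both time and accuracy. We give a gradient-tracking based algorithm whose final error is within a polylogarithmic factor of the error of private averaging, and which converges at the accelerated rate. On any connected network, it halves the transient error in $O(\sqrt{\kappa\mathcal K_w}+\Delta_w)$ communication rounds, where $\mathcal K_w$ is the Kemeny constant of the coupling matrix and $\Delta_w$ is the diameter. On rings and two-dimensional grids, $O(\Delta_w\sqrt\kappa)$ rounds suffice, as for accelerated methods without privacy. We prove that in high dimension no private algorithm on these networks is faster by more than a constant factor, even with unlimited message size and local computation. This determines their trade-off among privacy, accuracy and communication rounds, up to constants in the convergence rate and a polylogarithmic factor in the final error.

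*Key words:* Distributed optimization; Differential privacy; Gradient tracking; Acceleration; Lower bounds.

## 1 Introduction

Consider $n$ agents that exchange messages with their neighbors in order to solve

$$\min_{x\in\mathbb R^r} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $f_i$ is known to agent $i$ alone and is $\mu$-strongly convex with an $L$-Lipschitz gradient. Gradient methods for (1) are well understood [1,2]. With $\kappa=L/\mu$, accelerated methods halve the error in $O(\sqrt{\kappa/g_w})$ rounds, where $g_w$ is the spectral gap of the coupling matrix. Matching lower bounds are known for methods satisfying a span restriction [3,4].

Messages can disclose the local objectives, and differential privacy (DP) [5] has been used to protect them by perturbing messages [6] or functions [7]. The algorithms in [8,9] keep a constant stepsize by narrowing the adjacency relation. In [9], for example, adjacent objectives differ by an affine function. Xuan and Wang [10] treat general objectives. They track a cumulative gradient, following [11], obtain $\epsilon$-DP over an infinite horizon, and show that their error bound for constant stepsize and noise depends on the coupling weights. Their work raises three questions. What is the best accuracy for a given budget? How fast can it be reached? How do the two depend on the network?

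The obstacle is that pure privacy losses add up. If $K$ iterations share the budget equally and use independent noise, each has $K^2$ times the noise variance of a single release. Averaging recovers only one factor of $K$, and $K$ grows with $\kappa$. A trusted curator avoids this loss by releasing only the solution [12]. Approximate DP avoids it through Gaussian composition, which yields optimal error and accelerated communication for federated learning [13,14]. Neither remedy applies to pure DP when all messages are observed.

Let $\delta$ bound the gradient difference between adjacent objectives, and put

$$\mathcal E_*=\frac{r^2\delta^2}{\mu n\epsilon^2}.$$

The contributions are the following.

1) We give an $\epsilon$-DP algorithm whose error converges linearly to $\mathcal E_*$ times a polylogarithmic factor. On every network, the number of rounds grows only as $\sqrt\kappa$. Each message is one vector in $\mathbb R^r$ (Theorems 1 and 2).

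2) We prove lower bounds on accuracy and on rounds for arbitrary $\epsilon$-DP algorithms (Theorems 3 and 4). On rings and two-dimensional grids, these show that the best error after $K$ rounds from an initial error $F_0$ is, in high dimension,
$$\Theta(F_0)\,e^{-\Theta(K/(\Delta_w\sqrt\kappa))}+\widetilde\Theta(\mathcal E_*),$$
where $\widetilde\Theta$ hides a factor of at most $\log^4(n\kappa)$ (Theorem 5).

3) We show that the coupling weights affect the attainable accuracy at most through logarithms. For a given number of rounds, they enter our error bound through the Kemeny constant (Corollary 1).

4) We show that the algorithm of [10], calibrated for an infinite horizon, loses a factor of order $\kappa$ in accuracy for every choice of weights (Proposition 1).

The construction draws on several earlier ideas. Dyadic noise comes from the binary tree mechanism [15,16], used for optimization in [17]. Matching noise to damping is the fluctuation–dissipation principle [18], and resampling momenta goes back to [19]. Neighbors are coupled by the wave variables of teleoperation [20], which were applied to distributed optimization with delays in [21]. Here these elements are combined so that resets and communication preserve one Gibbs measure, up to a small error in the noise law. This makes a long interval between messages possible.

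The lower bounds use a volume argument as in [23], Nesterov's chain [29], and pointer chasing [24]. Interaction under local privacy is studied in [25,26]. A related lower bound on rounds, under record-level approximate DP, is posed as a problem in [14].

Sec. 2 states the model, and Sec. 3 presents and analyzes the algorithm. Sec. 4 gives the lower bounds and the role of the network. Sec. 5 contains the comparison with [10].

## 2 Preliminaries and problem formulation

### 2.1 Notations

A bold letter denotes the $n\times r$ matrix whose rows are the agents' vectors, and a bar denotes the average over agents. Norms are Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. Relative entropy is denoted by $\mathrm{KL}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The law $\mathrm{Lap}_d(b)$ on $\mathbb R^d$ has density proportional to $e^{-\|z\|/b}$ and second moment $d(d+1)b^2$. The law $\mathrm{Hub}_d$, a radial version of Huber noise [22], has density proportional to

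$$\exp\Big(-\tfrac12\|z\|^2+\tfrac12(\|z\|-\varrho_d)_+^2\Big),\qquad \varrho_d=2\sqrt d+\sqrt{2\ln n}.$$

Its log-density is $\varrho_d$-Lipschitz.

### 2.2 Distributed optimization

**Assumption 1.** Each $f_i:\mathbb R^r\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

Let $x^*$ be the solution of (1), and put $F(x)=f(x)-f(x^*)$. No bound on the gradients or on the heterogeneity of the agents is assumed.

**Assumption 2.** There are $n\ge2$ agents. The coupling matrix $W=[w_{ij}]$ is nonnegative, symmetric and doubly stochastic, and its graph is connected.

Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ be the eigenvalues of $W$, and let $\mathcal L=I-W$ have pseudoinverse $\mathcal L^+$. The spectral gap and the Kemeny constant are

$$g_w=1-\lambda_2,\qquad \mathcal K_w=\operatorname{tr}\mathcal L^+=\sum_{k=2}^n\frac1{1-\lambda_k}.$$

The diameter is $\Delta_w$. An exact average can be computed and distributed along a breadth-first tree in $2\Delta_w$ rounds.

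In each round of an *algorithm*, agent $i$ sends a message to each neighbor. The message is a measurable function of $f_i$, a private random seed, a public random seed, and the messages received earlier. It may take values in any standard Borel space. The *observation* $\mathcal O$ consists of the public seed and all messages. The output $\hat x$ is a function of $\mathcal O$.

## 3 An accelerated differentially private distributed optimization algorithm

Let $\gamma\in(0,1/2]$ be the absolute constant fixed in Lemma 2. The algorithm runs in stages. A stage has $R$ exchange rounds, with $N$ local steps per round. Here $R$ is any power of two, and $N$ is the smallest power of two, such that

$$R\ge\gamma^{-2}\sqrt{\kappa/g_w},\qquad N\ge\gamma^{-4}n^2\kappa.\tag{2}$$

Define

$$M=RN=2^J,\quad \tau=\frac1{\gamma\sqrt\mu},\quad h=\frac\tau M,\quad H=Nh,$$

and set $m_0=\dots=m_{J-1}=1/J$ and $m_J=1$. Thus $\sum_l m_l=2$.

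---

**Algorithm 1.** Accelerated private gradient tracking

**Parameters:** budget $\epsilon$, adjacency radius $\delta$, number of stages $S$.

**Initialization:** a common point $y_0$.

**for** $k=1,\dots,S$ **do** the following, with independent random draws and
$$y=y_{k-1},\qquad \epsilon_k=0.03\,(0.97)^{S-k}\epsilon,\qquad T=160J^3r\tau^2\delta^2/\epsilon_k^2.$$

**a) Tracking.** Agent $i$ forms $\hat g_i=\nabla f_i(y)+\nu_i$ with $\nu_i\sim\mathrm{Lap}_r(2\delta/\epsilon_k)$. The network averages these vectors, and agent $i$ sets $c_i=\hat g_i-\frac1n\sum_j\hat g_j$.

**b) Start.** The public seed provides $\zeta\sim\mathcal N(0,\frac TnI)$ and $a_{ij}\sim\mathcal N(0,\frac T{w_{ij}}I)$ for all ordered pairs with $w_{ij}>0$, including $j=i$. Agent $i$ sets
$$x_i=y+h\zeta+(\mathcal L^+\boldsymbol d)_i,\qquad d_i=\frac H2\sum_jw_{ij}(a_{ji}-a_{ij}).$$
For $l=0,\dots,J$, it privately draws $(\eta_{i,l,b})_{0\le b<2^{J-l}}$, with $\eta_{i,l,b}\in\mathbb R^r$, as $\sqrt{Tm_l}$ times one sample of $\mathrm{Hub}_{r2^{J-l}}$.

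**c) Exchange rounds.** Number the local steps of the $R$ rounds consecutively by $t=0,\dots,M-1$. At the start of a round, agent $i$ records $x_i^{\rm old}=x_i$. It draws $N$ vectors from $\mathcal N(0,NTI)$ and subtracts their mean, which gives the vectors $\xi_{i,t}$ for that round. In step $t$ it executes, in order,
$$\begin{aligned}
s_{i,l}&\leftarrow\eta_{i,l,t/2^l}\quad\text{for every $l\le J$ such that $2^l$ divides $t$},\\
v_i&\leftarrow\textstyle\sum_{l=0}^Js_{i,l},\\
u_i&\leftarrow\tfrac2{N+2}\big(\textstyle\sum_jw_{ij}a_{ij}+\xi_{i,t}-v_i\big),\\
x_i&\leftarrow x_i+h(v_i+u_i),\\
s_{i,l}&\leftarrow s_{i,l}+m_l\big(u_i-h(\nabla f_i(x_i)-c_i)\big)\quad\text{for every }l.
\end{aligned}$$
At the end of the round, it sends $2(x_i-x_i^{\rm old})/H-a_{ij}$ to each $j$ with $w_{ij}>0$. These values simultaneously become the new $a_{ji}$.

**d) Averaging.** The network computes $y_k$, the average of the updated $x_i$ over all agents and all $M$ steps.

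**end for**; output $\hat x=y_S$.

---

Each agent keeps $J+1$ cumulative gradients $s_{i,l}$ and restarts the $l$-th from noise every $2^l$ steps. A restart supplies privacy noise and discards old momentum, and these two effects balance at the "temperature" $T$. The term $u_i$ is the impulse of an elastic collision with light particles arriving from the neighbors. Only the mean velocity of the departing particles has to be transmitted.

### 3.1 Convergence analysis

The analysis compares the state of the network with a Gibbs measure. It needs the privacy noise to be nearly Gaussian.

**Lemma 1.** For every $d$, $\mathrm{KL}(\mathrm{Hub}_d\,\|\,\mathcal N(0,I_d))\le1/n$.

*Proof.* See Appendix A. ∎

**Lemma 2.** There are absolute constants $\gamma$ and $C$ such that, under Assumptions 1 and 2, every stage satisfies
$$\mathbb E[F(y_k)\mid y_{k-1}]\le0.9F(y_{k-1})+C\Big(J+\frac{\kappa\mathcal K_w}{R^2}\Big)\frac{rT}n.$$

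*Proof.* See Appendix B. ∎

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 uses at most $S(R+4\Delta_w)$ communication rounds, and
$$\mathbb EF(\hat x)\le0.9^SF(y_0)+CJ^3\Big(J+\frac{\kappa\mathcal K_w}{R^2}\Big)\mathcal E_*.\tag{3}$$

*Proof.* A stage consists of $R$ exchange rounds and two averages. In stage $k$,
$$\frac{rT}n=\frac{160J^3}{(0.03\gamma)^2}\,(0.97)^{-2(S-k)}\,\mathcal E_*.$$
Iterate Lemma 2. The resulting geometric series converges because $0.9<0.97^2$. ∎

**Remark 1.** Algorithm 1 economizes on rounds at the expense of local work: each agent evaluates $O(n^2\kappa)$ gradients per round. The number $S$ is fixed in advance, and step b) uses knowledge of $W$. The constants are large and have not been optimized.

### 3.2 Differential-privacy analysis

**Definition 1.** Two problems satisfying Assumption 1 on the same network are *adjacent* if they differ only in the objective of one agent $i$, and $\sup_x\|\nabla f_i(x)-\nabla f_i'(x)\|\le\delta$.

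The difference $f_i-f_i'$ need not be affine. A gradient bound $C_0$, as assumed in [10], corresponds to $\delta=2C_0$. We bound differences because a strongly convex function on $\mathbb R^r$ has unbounded gradient. The definition also covers replacing one of $m$ records in a regularized average of $G$-Lipschitz losses, with $\delta=2G/m$.

**Definition 2.** An algorithm is *$\epsilon$-differentially private* if $\mathbb P(\mathcal O\in Y)\le e^\epsilon\,\mathbb P'(\mathcal O\in Y)$ for all measurable sets $Y$, whenever $\mathbb P$ and $\mathbb P'$ correspond to adjacent problems.

**Theorem 2.** Algorithm 1 is $\epsilon$-differentially private for every $S$. The guarantee for agent $i$ remains valid if the adversary also sees all local iterates $x_i$ and the seeds of all other agents.

*Proof.* Condition on all randomness except agent $i$'s variables $\nu_i$ and $\eta_{i,l,b}$. In a given stage, let $g_t$ be the gradient of $f_i$ evaluated in step $t$, and define
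$$z_{l,b}=\eta_{i,l,b}-\mathbf 1_{\{b\text{ odd}\}}\,h\Big(\sum_{j>l}m_j\Big)\sum_{t=(b-1)2^l}^{b2^l-1}g_t.$$

At step $t$, the $l$-th cumulative gradient was last reset at $t_l=2^l\lfloor t/2^l\rfloor$. Since $t_0=t$,
$$\sum_{l=0}^Jm_l\sum_{t'=t_l}^{t-1}g_{t'}=\sum_{l=0}^{J-1}\Big(\sum_{j>l}m_j\Big)\sum_{t'=t_{l+1}}^{t_l-1}g_{t'}.$$
With $b=\lfloor t/2^l\rfloor$, the interval $[t_{l+1},t_l)$ is empty for even $b$ and equals $[(b-1)2^l,b2^l)$ for odd $b$. Hence $v_i$ equals $\sum_lz_{l,\lfloor t/2^l\rfloor}$ plus a known combination of $c_i$ and earlier values of $u_i$. By induction, all iterates and messages are functions of the variables $\hat g_i,z_{l,b}$ of the successive stages. These functions do not depend on $f_i$.

Order these variables by the time of their first use. Each equals its noise plus a shift determined by $f_i$ and the earlier variables. The map from the noises to these variables is thus a composition of shears. Their joint density is the noise density evaluated at their values minus the shifts.

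Fix a point at which this density is evaluated, and replace $f_i$ by $f_i'$. The points at which gradients are taken stay the same. In stage $k$, the shift of $\hat g_i$ changes by at most $\delta$, which changes the log-density by at most $\epsilon_k/2$.

Level $l<J$ has $B=2^{J-l}$ blocks, half of them odd. Its shift vector changes in norm by at most $\sqrt{B/2}\cdot2h2^l\delta=\tau\delta\sqrt{2/B}$. Level $J$ has no shift. Together the levels change the log-density by at most
$$\tau\delta\sqrt{\frac{2J}T}\sum_{j=1}^J\Big(2\sqrt r+2^{-j/2}\sqrt{2\ln n}\Big)\le6.3\,\tau\delta\sqrt{\frac{J^3r}T}\le\frac{\epsilon_k}2,$$
where we used $2\ln n\le J$. Finally, $\sum_k\epsilon_k\le\epsilon$. ∎

## 4 Influence of the network on accuracy and communication

### 4.1 Lower bounds for arbitrary private algorithms

Both lower bounds use a standard *product property*. If several random elements are conditionally independent given $G$, they remain so after one reveals a function of $G$ and of just one of them. In particular, groups of agents with independent objectives and seeds remain independent given $\mathcal O$.

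**Theorem 3.** Let $\epsilon\le r$. For every $\epsilon$-DP algorithm, with any number of rounds, there is a problem satisfying Assumption 1 with $F(0)\le n\mathcal E_*$ and $\mathbb EF(\hat x)\ge e^{-8}\mathcal E_*/4$.

*Proof.* Let $f_i(x)=\frac\mu2\|x\|^2-\langle b_i,x\rangle$, with the $b_i$ independent and uniform in the ball of radius $\rho=r\delta/\epsilon$. Then $x^*=\bar b/\mu$ and $F(0)\le\rho^2/(2\mu)$.

Any two values of $b_i$ are joined by $\lceil2r/\epsilon\rceil$ adjacent steps, and $\epsilon\lceil2r/\epsilon\rceil\le3r$. The joint law of $(b_i,\mathcal O)$ is therefore at most $e^{3r}$ times the product of its marginals. Comparing volumes gives
$$\mathbb P\big(\|b_i-\mathbb E[b_i|\mathcal O]\|\le e^{-4}\rho\big)\le e^{3r}e^{-4r}<\tfrac12.$$
So $\mathbb E\|b_i-\mathbb E[b_i|\mathcal O]\|^2\ge e^{-8}\rho^2/2$. By the product property, the conditional variances add. Hence $\mathbb E\|\hat x-x^*\|^2\ge e^{-8}\rho^2/(2n\mu^2)$. Multiplying by $\mu/2$ proves the bound on average over the $b_i$, and thus for some problem. ∎

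The hard problem here is an averaging problem, so $\mathcal E_*$ is a cost of private averaging. The bound concerns the class in Assumption 1. Smaller classes with a known gradient bound can admit smaller errors.

The next bound concerns rounds. Without privacy, agents with unlimited messages could exchange their objectives in $\Delta_w$ rounds. Privacy rules this out.

**Theorem 4.** Suppose two sets of $\theta n$ agents each are at graph distance $\Delta\ge1$, and $\theta\kappa\ge8$. Given $K$ and $F_0>0$, define
$$k_0=\lceil K/\Delta\rceil,\qquad \ell=k_0+\lceil\sqrt\kappa\rceil,\qquad I_0=n\epsilon\Big\lceil\frac L\delta\sqrt{\ell F_0/\mu}\Big\rceil,$$
$$P=\lceil64\ell^6(1+I_0)^2\rceil,\qquad r_0=(\ell+1)\lceil65\kappa\ln P\rceil.$$
If $r\ge r_0$, then for every $\epsilon$-DP algorithm with $K$ rounds there is a problem satisfying Assumption 1 with $F(0)\le F_0$ and
$$\mathbb EF(\hat x)\ge\frac{F_0}{64}\exp\Big(-\frac{6(k_0+1)}{\sqrt{\theta\kappa}}\Big).$$

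*Proof.* See Appendix C. ∎

The required dimension is polynomial in $\kappa$ and $K/\Delta$, and logarithmic in the other parameters.

### 4.2 Results for general weights, rings and grids

**Corollary 1.** Under Assumptions 1 and 2, let $J_0=\log(2n\kappa/g_w)$. Algorithm 1 can contract the transient error by the factor $0.9$

1) every $O(\sqrt{\kappa\mathcal K_w}+\Delta_w)$ rounds, with final error $O(J_0^4\,\mathcal E_*)$; or

2) every $O(\sqrt{\kappa/g_w}+\Delta_w)$ rounds, with final error $O\big(J_0^3(J_0+g_w\mathcal K_w)\,\mathcal E_*\big)$.

*Proof.* We have $1/g_w\le\mathcal K_w\le(n-1)/g_w$. In (3), take $R$ to be the least power of two that is at least $\gamma^{-2}\sqrt{\kappa\mathcal K_w}$ or $\gamma^{-2}\sqrt{\kappa/g_w}$, respectively. In both cases $J=O(J_0)$. ∎

On every fixed network, the dependence of the round count on $\kappa$ is optimal, by Theorem 4 with $\theta=1/n$. Kemeny constants also govern noisy consensus [27]. Minimizing $\mathcal K_w$ over the weights is a convex problem [28].

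On rings and grids, the upper and lower bounds also agree in their dependence on the network size. Let $\mathcal R(K)$ be the infimum, over $\epsilon$-DP algorithms with $K$ rounds, of the largest value of $\mathbb EF(\hat x)$ over problems satisfying Assumption 1 and $F(0)\le F_0$.

**Theorem 5.** Let the network be a ring of $m\ge3$ agents or an $m\times m$ periodic grid with $m\ge3$. Then
$$\mathcal R(K)\le C\Big[F_0\exp\Big(-\frac{cK}{\Delta_w\sqrt\kappa}\Big)+\log^4(n\kappa)\,\mathcal E_*\Big].$$
Suppose also that $\kappa\ge32$, $\epsilon\le r$, $F_0\ge n\mathcal E_*$ and $r\ge r_0$, where $r_0$ is computed with $\Delta=\lfloor m/2\rfloor-\lceil m/4\rceil+1$. Then
$$\mathcal R(K)\ge c\Big[F_0\exp\Big(-\frac{CK}{\Delta_w\sqrt\kappa}\Big)+\mathcal E_*\Big].$$

*Proof.* Give each agent and its neighbors equal weights, namely $1/3$ on the ring and $1/5$ on the grid. The eigenvalues of $\mathcal L$ are within constant factors of $\|j\|^2/m^2$. Here $j$ ranges over the integer points of $(-m/2,m/2]$ or $(-m/2,m/2]^2$, respectively. Thus $g_w^{-1/2}$ and $\Delta_w$ are both of order $m$. Moreover, $g_w\mathcal K_w$ is $O(1)$ on the ring and $O(\log n)$ on the grid. The upper bound follows from part 2 of Corollary 1, using $y_0=0$ and as many stages as fit in $K$ rounds.

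For the lower bound, take an arc or strip of width $\lceil m/4\rceil$ and its translate by $\lfloor m/2\rfloor$. They have $\theta\ge1/4$ and distance $\Delta\ge(m-1)/4$. Average the bounds of Theorems 3 and 4. ∎

## 5 Comparison with an existing DP approach

Algorithm 1 of [10] uses stepsizes $\alpha\gamma_t$ and perturbs each coordinate of the cumulative gradient by Laplace noise of scale $\beta_tb_\eta$. Its convergence analysis assumes $\alpha\gamma_t<2/(\mu+L)$ and nonincreasing $\beta_t$. Write $\delta$ for twice its gradient bound. Over an infinite horizon, its privacy condition [10, Theorem 2] implies
$$\sqrt r\,\delta\sum_{k\ge1}\sum_{t<k}\frac{w_{ii}^{k-1-t}\gamma_t}{\beta_kb_\eta}\le\epsilon\quad\text{for all }i.\tag{4}$$

**Proposition 1.** Run that algorithm under these conditions on $f_i(x)=\frac\mu2\|x-b_i\|^2$, with $\bar x_0\ne x^*$. At every iteration $k$ with $\|\mathbb E\bar x_k-x^*\|\le\frac12\|\bar x_0-x^*\|$, one has $\mathbb EF(\bar x_k)\ge\kappa\mathcal E_*/16$.

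*Proof.* Put $\phi_t=\alpha\gamma_t\mu$, so $\phi_t<2/(1+\kappa)$. The averaged recursion of [10] is
$$\bar x_{t+1}-x^*=(1-\phi_t)(\bar x_t-x^*)-\frac{\alpha\beta_t}n\sum_i(1-w_{ii})\eta_{i,t}+\xi_t,$$
where the noises are independent and centered, and $\mathbb E\|\eta_{i,t}\|^2=2rb_\eta^2$.

Let $v=\min_i(1-w_{ii})$ and $\epsilon_t=\sqrt r\delta\gamma_t/(\beta_tb_\eta v)$. Condition (4) gives $\sum_t\epsilon_t\le\epsilon$. Let $q_t=\phi_t\prod_{t<t'<k}(1-\phi_{t'})$. The hypothesis gives $\sum_{t<k}q_t\ge1/2$, and $q_t\le2/\kappa$. By Hölder's inequality,
$$\mathbb EF(\bar x_k)\ge\frac{r^2\delta^2}{\mu n}\sum_{t<k}\frac{q_t^2}{\epsilon_t^2}\ge\mathcal E_*\Big(\sum_{t<k}q_t^{2/3}\Big)^3\ge\mathcal E_*\frac{(\sum_tq_t)^3}{\max_tq_t}\ge\frac{\kappa\mathcal E_*}{16}.\qquad∎$$

## 6 Conclusions

Pure differential privacy of all messages is compatible with both accelerated convergence and nearly the accuracy of private averaging. On rings and two-dimensional grids, in high dimension, the resulting number of rounds is optimal up to a constant among all private algorithms.

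Two gaps remain. The final error exceeds the lower bound by a fourth power of a logarithm. On highly connected networks, $g_w\mathcal K_w$ can be of order $n$, and near-optimal accuracy then takes Algorithm 1 about $\sqrt n$ times the non-private number of rounds. We do not know whether either loss is necessary.

## Appendix

## A Proof of Lemma 1

Write $\varrho=\varrho_d$, and let $p$ be the density of $\|G\|$ for $G\sim\mathcal N(0,I_d)$. The normalizing constant of $\mathrm{Hub}_d$ is at least the Gaussian one. The relative entropy is therefore at most the mean of $\frac12(\|z\|-\varrho)_+^2$ under $\mathrm{Hub}_d$. In polar coordinates, this mean is at most
$$p(\varrho)\int_0^\infty\frac{u^2}2\Big(1+\frac u\varrho\Big)^{d-1}e^{-\varrho u}\,du\le p(\varrho)\int_0^\infty\frac{u^2}2e^{-\varrho u/2}\,du=p(\varrho)\Big(\frac2\varrho\Big)^3\le p(\varrho).$$
The density $p$ decreases on $[\sqrt d,\infty)$, and $\varrho-1\ge\sqrt d+\sqrt{2\ln n}$. Gaussian concentration gives $p(\varrho)\le\mathbb P(\|G\|\ge\varrho-1)\le1/n$. ∎

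## B Proof of Lemma 2

Fix a stage and condition on $y$ and $\boldsymbol\nu$. The $c_i$ are then fixed and sum to zero. In this appendix, $c$ denotes absolute constants that do not depend on $\gamma$. Put
$$\chi=\frac{LH^2}2=\frac\kappa{2\gamma^2R^2},\qquad\Phi=nF(y),$$
$$\Lambda=\frac{rT(J+\chi\mathcal K_w)}\gamma+\frac{\|\boldsymbol\nu\|^2}{nL}+\frac{\chi\langle\boldsymbol\nu,\mathcal L^+\boldsymbol\nu\rangle}{\gamma L}.$$
By (2), $\chi/g_w\le\gamma^2$.

**Step 1: A volume-preserving description of the stage.**

Introduce a variable $s_{i,l,b}$ for each block, initially equal to $\eta_{i,l,b}$. It serves as $s_{i,l}$ during the steps with $\lfloor t/2^l\rfloor=b$ and is unchanged at other times. A reset then only changes which variable is in use.

For every pair with $w_{ij}>0$ and every step $t$, introduce a variable $a_{ij,t}$. Initially these are independent with law $\mathcal N(0,\frac{NT}{w_{ij}}I)$. The $N$ variables of one pair and one round form a *register*. Write $\hat v_i=v_i+u_i$. In step $t$, use $\sum_jw_{ij}a_{ij,t}$ in place of $\sum_jw_{ij}a_{ij}+\xi_{i,t}$, and then set
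$$a_{ij,t}\leftarrow2\hat v_i-a_{ij,t}.$$
Between rounds, exchange the mean of the finished $(i,j)$ register with the mean of the next $(j,i)$ register. The deviations from the means stay in place.

This process reproduces the law of Algorithm 1, with $a_{ij}$ the mean of the register at the start of its round. Indeed, the deviations in an unused register are independent of its mean and of the past. Their $w_{ij}$-weighted sums have the law of the $\xi_{i,t}$. The mean of a finished register is $2(x_i-x_i^{\rm old})/H-a_{ij}$.

Let $\omega$ collect all these variables, and define
$$Q(\omega)=\sum_{i,l,b}\frac{\|s_{i,l,b}\|^2}{2m_l}+\sum_{i,j,t}\frac{w_{ij}\|a_{ij,t}\|^2}{2N}.$$
A subscript $t$ on the state refers to the moment just before step $t$, and $t=M$ refers to the end of the last step. Call the reflection of the $a_{ij,t}$, together with the additions of $m_lu_i$, the *collision*. Three conservation laws hold.

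*Quadratic energy.* The definition of $u_i$ gives
$$u_i=\frac2N\Big(\sum_jw_{ij}a^{\rm old}_{ij,t}-\hat v_i\Big)=\frac1N\sum_jw_{ij}\big(a^{\rm old}_{ij,t}-a^{\rm new}_{ij,t}\big).\tag{5}$$
The collision at agent $i$ changes the first sum in $Q$ by $\langle v_i,u_i\rangle+\|u_i\|^2=\langle\hat v_i,u_i\rangle$. By (5), it changes the second sum by $-\langle\hat v_i,u_i\rangle$. So collisions preserve $Q$. The exchanges preserve $Q$ because $w_{ij}=w_{ji}$.

*Momentum.* Let $\alpha_{ij}$ be the present mean of the current $(i,j)$ register, and put $p=\frac1n\sum_i(s_{i,J}+\sum_jw_{ij}\alpha_{ij})$. Collisions preserve $p$ by (5), and exchanges preserve it by symmetry of $W$. With $\bar v_t$ the average of the $\hat v_i$ in step $t$,
$$\bar x_{t+1}=\bar x_t+h\bar v_t,\qquad p_{t+1}=p_t-\frac hn\sum_i\nabla f_i(x_{i,t+1}).\tag{6}$$

*Disagreement.* In the current $(i,j)$ register, subtract the sum of the unused entries from the sum of the used entries. Let $\sigma_{ij}$ be $h/2$ times the result, and put $d_i=\sum_jw_{ij}(\sigma_{ij}-\sigma_{ji})$. Initially this agrees with step b), so $\mathcal L\boldsymbol x_0=\boldsymbol d_0$. A local step adds $h\hat v_i$ to both $x_i$ and $\sigma_{ij}$. An exchange replaces $\sigma_{ij}$ by $-\sigma_{ji}$. Hence $\mathcal L\boldsymbol x_t=\boldsymbol d_t$ for all $t$, and
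$$\boldsymbol e_t:=\boldsymbol x_t-\boldsymbol 1\bar x_t^{\top}=\mathcal L^+\boldsymbol d_t\tag{7}$$
is a linear function of the registers.

We may therefore take $Z_t=(\bar x_t,\omega_t)$ as the state. The update of $\bar x$ is a shear. Collisions and exchanges are linear maps preserving the positive definite form $Q$. By (7), the gradient update shifts the variables $s$ by a function of $\bar x$ and the registers, so it is also a shear. Thus $Z_0\mapsto Z_t$ is a bijection preserving Lebesgue measure. It has at most linear growth, so all moments and entropies below are finite.

**Step 2: Moment bounds from relative entropy.**

Let $\pi=\pi_x\otimes\pi_\omega$ have density proportional to $\exp(-(nF(\bar x)+Q(\omega))/T)$. Define
$$D_t=T\,\mathrm{KL}(Z_t\|\pi),\qquad A_t=T\,\mathrm{KL}(\bar x_t\|\pi_x),\qquad B_t=T\,\mathrm{KL}(\omega_t\|\pi_\omega),$$
where each random variable stands for its law. Put $D=\max_tD_t$ and $\Phi_t=n\mathbb EF(\bar x_t)$. Since $\pi$ is a product, $A_t+B_t\le D$. We repeatedly use the Donsker–Varadhan inequality $\mathbb E_{\mathsf P}\psi\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\ln\mathbb E_{\mathsf Q}e^\psi$.

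Convexity gives $F(x^*+\gamma u)\le\gamma F(x^*+u)$. A change of variables then gives $\int e^{-\gamma nF/T}\le\gamma^{-r}\int e^{-nF/T}$. Taking $\psi=(1-\gamma)nF/T$, we get $(1-\gamma)\Phi_t\le A_t+rT\ln(1/\gamma)\le A_t+\Lambda$. Therefore
$$\Phi_t\le2(D+\Lambda),\qquad\Phi_t+B_t\le(1+2\gamma)D+2\Lambda.\tag{8}$$

Let $X$ be a linear function of $\omega$ with covariance $T\Sigma\otimes I_r$ under $\pi_\omega$. Take $\psi=\|X\|^2/(4T\|\Sigma\|_{\rm op})$ and use $-\ln(1-u)\le2u$ on $[0,1/2]$. This gives
$$\mathbb E\|X(\omega_t)\|^2\le4\|\Sigma\|_{\rm op}B_t+2rT\operatorname{tr}\Sigma.\tag{9}$$

Under $\pi_\omega$, the vectors $v_i$ and $\sum_jw_{ij}a_{ij,t}$ are independent, with coordinate variances $2T$ and $NT$. The $\sigma_{ij}$ are independent with coordinate variances $H^2T/(4w_{ij})$, so $\boldsymbol d_t$ has $\Sigma=\frac{H^2}2\mathcal L$. The matrices $\Sigma$ for $\boldsymbol e_t$, $\boldsymbol u_t$, $\sqrt n\,p_t$ and $\sqrt n\,\bar v_t$ are thus
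$$\frac{H^2}2\mathcal L^+,\qquad\frac4{N+2}I_n,\qquad2,\qquad\frac{2N}{N+2},$$
respectively. By (9),
$$L\,\mathbb E\|\boldsymbol e_t\|^2\le4\gamma^2D+2\gamma\Lambda,\qquad\mathbb E\|\boldsymbol u_t\|^2\le\frac{16n}N(D+\Lambda),\tag{10}$$
$$n\mathbb E\|p_t\|^2\le8B_t+4rT,\qquad n\mathbb E\|\bar v_t\|^2\le8B_t+4rT.\tag{11}$$
Finally, the choice $\psi=\langle\boldsymbol\nu,\boldsymbol e_t\rangle/(\gamma T)$ gives
$$\mathbb E\langle\boldsymbol\nu,\boldsymbol e_t\rangle\le\gamma B_t+\frac{H^2}{4\gamma}\langle\boldsymbol\nu,\mathcal L^+\boldsymbol\nu\rangle\le\gamma D+\Lambda.\tag{12}$$

**Step 3: The relative entropy barely grows.**

Initially $\bar x_0=y+h\zeta$ is independent of $\omega_0$. Smoothness, the formula for Gaussian entropy, and the bound $\int e^{-nF/T}\le(2\pi T/(n\mu))^{r/2}$ give
$$A_0\le\Phi+\frac{Lh^2rT}2+\frac{rT}2\ln\frac1{\mu h^2}.$$
Here $Lh^2\le1$ and $1/(\mu h^2)=\gamma^2M^2$. The registers start with their laws under $\pi_\omega$, and there are $n(J+1)$ Huber vectors. Lemma 1 gives $B_0\le T(J+1)$. Hence
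$$D_0\le\Phi+4\Lambda.\tag{13}$$

Define
$$U(\boldsymbol x)=\sum_i\big(f_i(x_i)-\langle c_i,x_i\rangle\big)-nf(x^*),\qquad V_t=U(\boldsymbol x_t)-nF(\bar x_t),$$
and let $\mathcal H_t=U(\boldsymbol x_t)+Q(\omega_t)$. By Step 1, differential entropy is constant. Therefore
$$D_t=D_0+\mathbb E(\mathcal H_t-\mathcal H_0)+\mathbb EV_0-\mathbb EV_t.\tag{14}$$

To bound these terms, we use the standard consequence of convexity and smoothness $\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2LnF(x)$ [29]. It implies
$$\mathbb E\sum_i\|\nabla f_i(\bar x_t)-\nabla f_i(y)\|^2\le4L(\Phi_t+\Phi),\qquad n\|\nabla f(y)\|^2\le2L\Phi.\tag{15}$$

Put $\tilde g_{i,t}=\nabla f_i(x_{i,t})-c_i$. It decomposes as
$$\tilde g_{i,t}=[\nabla f_i(x_{i,t})-\nabla f_i(\bar x_t)]+[\nabla f_i(\bar x_t)-\nabla f_i(y)]+\nabla f(y)-(\nu_i-\bar\nu).$$
By (8), (10) and (15), $\mathbb E\|\tilde{\boldsymbol g}_t\|^2\le cnL(D+\Phi+\Lambda)$.

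In step $t$, convexity bounds the increase of $U$ by $h\langle\tilde{\boldsymbol g}_{t+1},\hat{\boldsymbol v}_t\rangle$. After the collision, $\sum_ls_{i,l}=\hat v_i+u_i$. The gradient update therefore changes $Q$ by $-h\langle\tilde{\boldsymbol g}_{t+1},\hat{\boldsymbol v}_t+\boldsymbol u_t\rangle+h^2\|\tilde{\boldsymbol g}_{t+1}\|^2$. Adding the two changes gives
$$\mathcal H_{t+1}-\mathcal H_t\le-h\langle\tilde{\boldsymbol g}_{t+1},\boldsymbol u_t\rangle+h^2\|\tilde{\boldsymbol g}_{t+1}\|^2.$$
Sum over at most $M$ steps, and use Cauchy–Schwarz, (10) and (2):
$$\mathbb E(\mathcal H_t-\mathcal H_0)\le c\Big(\tau n\sqrt{\frac LN}+\frac{\tau^2nL}M\Big)(D+\Phi+\Lambda)\le c\gamma(D+\Phi+\Lambda).\tag{16}$$

The matrix $\boldsymbol e_0$ is centered and independent of $\bar x_0$, so
$$\mathbb EV_0\le\tfrac L2\mathbb E\|\boldsymbol e_0\|^2=\tfrac12\chi\mathcal K_wrT\le\Lambda.$$
For general $t$, convexity and $\sum_ie_{i,t}=0$ give
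$$V_t\ge\sum_i\langle\nabla f_i(\bar x_t)-\nabla f_i(y),e_{i,t}\rangle-\langle\boldsymbol\nu,\boldsymbol e_t\rangle.$$
By Young's inequality, (8), (10), (12) and (15),
$$-\mathbb EV_t\le4\gamma(\Phi_t+\Phi)+\frac L{4\gamma}\mathbb E\|\boldsymbol e_t\|^2+\gamma D+\Lambda\le c\gamma(D+\Phi)+c\Lambda.$$

Insert these bounds, (13) and (16) into (14), and maximize over $t$. We obtain $D\le\Phi+c\gamma(D+\Phi)+c\Lambda$. For sufficiently small $\gamma$, this yields
$$D\le(1+c\gamma)\Phi+c\Lambda.\tag{17}$$

**Step 4: Contraction of the time average.**

Convexity and smoothness of each $f_i$ at $x_{i,t}$ give
$$\sum_i\langle\nabla f_i(x_{i,t}),\bar x_t-x^*\rangle\ge nF(\bar x_t)-\frac L2\|\boldsymbol e_t\|^2.$$
Put $\Gamma_t=n\mathbb E\langle\bar x_t-x^*,p_t\rangle$. By (6), (10) and (11),
$$\frac{\Gamma_{t+1}-\Gamma_t}h\le n\mathbb E\langle\bar v_t,p_t\rangle-\Phi_{t+1}+\frac L2\mathbb E\|\boldsymbol e_{t+1}\|^2\le8B_t-\Phi_{t+1}+c\gamma D+c\Lambda.$$
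Eliminating $B_t$ by (8) gives
$$\Phi_{t+1}+8\Phi_t\le(8+c\gamma)D+c\Lambda-\frac{\Gamma_{t+1}-\Gamma_t}h.\tag{18}$$

We have $\Gamma_0=0$, since $p_0$ is centered and independent of $\bar x_0$. Strong convexity, (8) and (11) give
$$-\frac{\Gamma_M}\tau\le\frac1{\tau\sqrt\mu}\Big(\Phi_M+\frac n2\mathbb E\|p_M\|^2\Big)\le c\gamma(D+\Lambda).$$
Also $\Phi_M/M\le2\gamma(D+\Lambda)$. Average (18) over $t=0,\dots,M-1$, and apply Jensen's inequality and (17):
$$n\mathbb EF(y_k)\le\frac1M\sum_{t=1}^M\Phi_t\le\Big(\frac89+c\gamma\Big)\Phi+c\Lambda.$$
Fix $\gamma$ so small that (17) holds and $8/9+c\gamma\le0.9$.

It remains to average over $\boldsymbol\nu$. Its rows are independent and centered, with $\mathbb E\|\nu_i\|^2\le8r^2\delta^2/\epsilon_k^2\le LrT$. Hence $\mathbb E\langle\boldsymbol\nu,\mathcal L^+\boldsymbol\nu\rangle\le\mathcal K_wLrT$, and $\mathbb E\Lambda\le3rT(J+\chi\mathcal K_w)/\gamma$. Dividing by $n$ proves the lemma. ∎

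## C Proof of Theorem 4

Call the two sets of agents $\mathcal A$ and $\mathcal B$. We hide a chain of $\ell$ pointers in the minimizer and show that an algorithm can follow at most one pointer every $\Delta$ rounds.

**Step 1: The objective functions.**

Let $q\in(0,1)$ solve $(1-q)^2=8q/(\theta\kappa)$. Since $\ln(1/q)\le q^{-1/2}-q^{1/2}=\sqrt{8/(\theta\kappa)}\le1$,
$$q\ge e^{-3/\sqrt{\theta\kappa}},\qquad1-q\ge\kappa^{-1/2}.\tag{19}$$
Set
$$a=\sqrt{(1-q)F_0/\mu},\qquad b=\frac{\mu q}{1-q}=\frac{\theta L(1-q)}8.$$

Let $d=\lceil65\kappa\ln P\rceil$. There are unit vectors $u_1,\dots,u_P\in\mathbb R^d$ whose pairwise inner products have absolute value at most $1/(4\sqrt\kappa)$. This follows from Hoeffding's inequality and a union bound for random sign vectors.

Let $\varpi_1,\dots,\varpi_\ell$ be independent uniformly random maps of $\{1,\dots,P\}$ into itself. Define the pointers $p_0=1$ and $p_j=\varpi_j(p_{j-1})$. On $\mathbb R^{2d}$, put
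$$\psi_j(z)=\max_p\big\langle(u_p,-u_{\varpi_j(p)}),z\big\rangle,\qquad\varphi_j(z)=\min_{z'}\Big\{\Psi(\psi_j(z'))+\frac L4\|z-z'\|^2\Big\},$$
where $\Psi(0)=0$ and $\Psi'(t)=\frac L4\min\{t_+,a\}$. As a Moreau envelope, $\varphi_j$ is convex with an $L/2$-Lipschitz gradient of norm at most $\sqrt2La/4$. It is minimized at $0$.

Split $x$ into blocks $x^0,\dots,x^\ell\in\mathbb R^d$ and any remaining coordinates. Define
$$f_i(x)=\frac\mu2\|x\|^2+\frac b2\|x^\ell\|^2-\frac{\mu a}{1-q}\langle u_1,x^0\rangle+\sum_{j\in\mathcal J_i}\varphi_j(x^{j-1},x^j).$$
Here $\mathcal J_i$ consists of the odd indices for $i\in\mathcal A$ and the even indices for $i\in\mathcal B$. It is empty for the other agents. An agent's terms $\varphi_j$ act on disjoint coordinates, and $\mu,b\le L/8$. So Assumption 1 holds.

We claim that the blocks of $x^*$ are $aq^ju_{p_j}$, with all remaining coordinates zero. Fix $j$, and write
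$$z=(aq^{j-1}u_{p_{j-1}},\,aq^ju_{p_j}),\qquad w=(u_{p_{j-1}},-u_{p_j}),\qquad t=aq^{j-1}(1-q).$$
At $z'=z-tw/4$, the term $p=p_{j-1}$ of $\psi_j$ equals $t/2$. Every other term is at most $aq^{j-1}/(2\sqrt\kappa)\le t/2$. This includes terms with $\varpi_j(p)=p_j$, whose second contribution is negative.

Since $\Psi'(t/2)w=\frac L2(z-z')$, the point $z'$ attains the minimum defining $\varphi_j(z)$. Hence
$$\theta\nabla\varphi_j(z)=\theta Ltw/8=baq^{j-1}w.$$
The identities $\mu+b=\mu/(1-q)$ and $(\mu+b)q=b$ now show that each block of $\nabla f$ vanishes, proving the claim. By convexity,
$$F(0)\le-\langle\nabla f(0),x^*\rangle=\frac{\mu a^2}{1-q}=F_0.$$

**Step 2: Privacy limits the information revealed.**

For any two choices of $\varpi=(\varpi_1,\dots,\varpi_\ell)$, an agent's gradients differ everywhere by at most $\sqrt\ell La$. Convex combinations of its two objectives satisfy Assumption 1. Interpolating one agent at a time shows that the two laws of $\mathcal O$ are within a factor $e^{I_0}$. The mutual information therefore satisfies $I(\varpi;\mathcal O)\le I_0$.

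Let $\omega$ consist of the public seed and the seeds of the agents outside $\mathcal A\cup\mathcal B$. By the product property, $\omega$ and $\varpi$ are independent given $\mathcal O$. Thus
$$I(\varpi;\mathcal O,\omega)\le I_0.\tag{20}$$

**Step 3: One pointer per $\Delta$ rounds.**

Let $X$ consist of the odd maps and the seeds of $\mathcal A$. Let $Y$ consist of the even maps and the seeds of $\mathcal B$. Let $A_k$ and $B_k$ be the messages sent by these two sets in rounds $(k-1)\Delta+1,\dots,k\Delta$, with messages after round $K$ taken to be empty. Put
$$G_k=(\omega,A_1,B_1,p_1,\dots,A_k,B_k,p_k).$$

A message from one set cannot influence the other set's messages until $\Delta$ rounds later. So $A_k$ is a function of $(X,G_{k-1})$, and $B_k$ is a function of $(Y,G_{k-1})$. The pointer $p_k$ is a function of $G_{k-1}$ and one of $X,Y$. By the product property, $X$ and $Y$ are independent given each $G_k$.

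Let $\beta_k$ be the expected total variation distance between the uniform law and the law of $p_{k+1}$ given $G_k$. Then $\beta_0=0$. Let $1\le k<\ell$, and suppose that $\varpi_{k+1}$ belongs to $X$. The other case is symmetric.

Put $G'=(G_{k-1},A_k)$. Given $G_{k-1}$, the pair $(B_k,p_k)$ is independent of $(X,A_k)$. Hence $\varpi_{k+1}$ has the same conditional law given $G_k$ as given $G'$. Likewise, $p_k$ has the same conditional law given $G'$ as given $G_{k-1}$.

Let $\vartheta(p)\in[0,1]$ be the distance from uniform of the law of $\varpi_{k+1}(p)$ given $G'$. Then
$$\beta_k=\mathbb E\vartheta(p_k)\le\beta_{k-1}+\frac1P\sum_p\mathbb E\vartheta(p)\le\beta_{k-1}+\sqrt{\frac{I(\varpi_{k+1};G')}{2P}}.$$
The last inequality uses Pinsker's inequality, Jensen's inequality, and the independence of the entries of $\varpi_{k+1}$.

The variable $G'$ is determined by $\mathcal O$, $\omega$ and fewer than $\ell$ pointers. By (20), $I(\varpi_{k+1};G')\le I_0+\ell\ln P$. Using $\ln P\le\sqrt P$ and the definition of $P$, we obtain
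$$\beta_k\le\ell\sqrt{\frac{I_0+\ell\ln P}{2P}}\le\frac14\qquad(k<\ell).$$

**Step 4: The error.**

For $k_0<j\le\ell$, the observation, and hence $\hat x$, is a function of $G_{j-1}$. The points $aq^ju_p$ are more than $aq^j$ apart, so at most one lies within $aq^j/2$ of $\hat x^j$. That point is the correct block with probability at most $1/P+\beta_{j-1}\le1/2$. Hence $\mathbb E\|\hat x^j-aq^ju_{p_j}\|^2\ge a^2q^{2j}/8$.

By strong convexity, and since $q^{2\lceil\sqrt\kappa\rceil}\le e^{-2}$,
$$\mathbb EF(\hat x)\ge\frac{\mu a^2}{16}\sum_{j=k_0+1}^\ell q^{2j}\ge\frac{\mu a^2q^{2(k_0+1)}}{64(1-q)}=\frac{F_0}{64}\,q^{2(k_0+1)}.$$
This bound holds on average over $\varpi$, and therefore for some fixed $\varpi$. Applying (19) completes the proof. ∎
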